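# Stochastic Internal Habit Formation and Intermittency in the Patient, Full-Habit Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the AK model with multiplicative internal habits of Carroll, Overland and Weil, a balanced economy consumes a constant fraction of its capital. We ask what remains of this rule in the stochastic model of Aleandri, Bondi and Gozzi when the agent becomes patient and the habit weight $\gamma$ approaches one. An effective discount rate $\delta$ tends to zero, and $(1-\gamma)/\delta$ has a finite limit. The other parameters are fixed and satisfy an inequality which, apart from the case of equality, is necessary for finite utility. The rule then breaks down. In the stationary optimal economy, the logarithm of the consumption-capital ratio is typically of order $-\delta^{-1/3}$ and follows an Airy law. The integral of this ratio over times of order $1/\delta$ converges, in finite-dimensional distributions, to a subordinator without drift, whose mean is strictly below the deterministic value. If the volatilities are afterwards sent to zero, the rescaled subordinator converges to the gamma process.

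**Keywords:** Habit formation; Stochastic growth; Vanishing discount; Hamilton–Jacobi–Bellman equation; Subordinator; Airy function.

**Mathematics Subject Classification (2020):** 93E20; 91B62; 49L12; 60F05; 60G51.

## 1. Introduction

Carroll, Overland and Weil [5, 6] introduced an endogenous growth model in which utility depends on $c/h^\gamma$, where $c$ is consumption and $h$ is an average of past consumption. On their balanced path, the ratio of consumption to capital $k$ is constant. It equals $\delta(1+o(1))$ when an effective discount rate $\delta$ is small and $\gamma$ is close to one. A patient agent therefore draws down capital slowly and steadily, and $\int_0^{t/\delta}(c/k)\to t$.

The optimality of that solution was established by Bambi and Gozzi [4]. Aleandri, Bondi and Gozzi [1] added independent shocks to capital and habit. They proved that the value function solves the HJB equation classically and that there is a unique optimal feedback control. Their standing assumption keeps the discount rate away from zero, and they do not describe the optimal paths. Preferences over $c/h$, the case $\gamma=1$, have also been studied in portfolio choice [2, 3], where the agent chooses her exposure to risk.

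This paper asks whether a patient agent still draws down capital steadily when the noise cannot be avoided. We work under Assumption 2.1: $\delta\to0$, $(1-\gamma)/\delta$ has a finite limit, and a fixed inequality links growth and volatility. This covers $\gamma=1$ with vanishing discount. Our results are the following.

1. The value function has a relative correction of order $\delta^{2/3}$, with an explicit constant (Theorem 5.3).
2. In the stationary economy, $\log(k/h)$ is of order $\delta^{-1/3}$ and, once rescaled, converges to the Ferrari–Spohn diffusion. In particular, $c/k$ is typically smaller than any power of $\delta$ (Theorem 6.1).
3. In the same economy, the finite-dimensional laws of $\int_0^{t/\delta}(c/k)$ converge to those of a **pure-jump subordinator**. Its mean is $\kappa t$, with $0<\kappa<1$ (Theorem 6.3).
4. If the volatilities are then sent to zero, the rescaled subordinator converges to the gamma process, and the deterministic rule returns as a law of large numbers (Theorem 6.4).

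The third result is the main one. Most of the time, consumption follows the habit and is negligible relative to capital. Capital is drawn down in rare episodes, during which shocks have brought it close to the habit.

Several ingredients come from elsewhere. The Airy function arises because the HJB equation passes slowly through a fold, a classical mechanism of singular perturbation theory [12, 14]. The diffusion in the second result was found by Ferrari and Spohn [9] for Brownian motion above a curved barrier; see also [10]. The Laplace exponent in the third is an analogue of the scattering length of Kac and Luttinger [11]. The Bessel-function diffusion behind the fourth is that of Matsumoto and Yor [13]. Unbounded accumulation by patient savers is known from the income fluctuation problem [7]. We have not found an earlier subordinator limit for optimal consumption, or any of the four results for this model.

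Section 2 presents the model and the limiting regime. Section 3 reduces the HJB equation to a planar system, and Section 4 gives estimates uniform in $\delta$. Section 5 analyzes the system on two spatial scales. Section 6 proves the limit theorems for optimal paths. Appendix A contains the verification argument for small discount rates.

## 2. The Model

Let $W_1,W_2$ be independent Brownian motions, with their augmented filtration. As in [1], capital and habit satisfy
$$
dk_t=(Bk_t-c_t)\,dt+\beta_1k_t\,dW_{1,t},\qquad dh_t=\rho(c_t-h_t)\,dt+\beta_2h_t\,dW_{2,t},
$$
with $k_0,h_0>0$. A progressively measurable control is admissible if $0<c\le Rk$ and the states remain positive. The value function is
$$
V(k_0,h_0)=\sup_c\ \mathbb E\int_0^\infty \frac{e^{-\theta t}}{1-\sigma}\Big(\frac{c_t}{h_t^\gamma}\Big)^{1-\sigma}dt .
$$
The parameters $B,\rho,R,\beta_1,\beta_2>0$ and $\sigma>1$ are fixed, while $\theta>0$ and $\gamma\in(0,1]$ will vary.

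Put $\mathcal E_{1,t}=e^{(B-\beta_1^2/2)t+\beta_1W_{1,t}}$ and $\mathcal E_{2,t}=e^{-(\rho+\beta_2^2/2)t+\beta_2W_{2,t}}$. Then
$$
k_t=k_0\mathcal E_{1,t}\,e^{-A_t},\qquad A_t:=\int_0^t\frac{c_v}{k_v}\,dv,\qquad h_t=\mathcal E_{2,t}\Big(h_0+\rho\int_0^t\frac{c_v}{\mathcal E_{2,v}}\,dv\Big). \tag{2.1}
$$
Thus $e^{-A_t}$ is the surviving fraction of the capital that the agent would own without consuming. By (2.1), $V$ is nonincreasing in $h_0$.

Define
$$
p=\sigma-1,\qquad q=(1-\gamma)p,\qquad D=\frac{\beta_1^2+\beta_2^2}{2},\qquad b=B+\rho+\frac{\beta_2^2-\beta_1^2}{2},
$$
and the *effective discount rate*
$$
\delta=\theta+q\Big(B-\frac{\beta_1^2}{2}\Big)-\frac{q^2\beta_1^2}{2}.
$$

**Assumption 2.1.** We have $b>pD$. The pair $(\theta,\gamma)$ runs through a sequence along which
$$
\delta>0,\qquad \delta\to0,\qquad (1-\gamma)b/\delta\to\chi_0\in[0,\infty).
$$

This assumption is in force throughout. Unspecified limits are taken along the sequence, and statements are understood for small $\delta$. The letter $C$ denotes positive constants independent of $\delta$. We set
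$$
\varepsilon=\Big(\frac{b\,(\delta+(1-\gamma)b)}{2\sigma D^2}\Big)^{1/3}\asymp\delta^{1/3},\qquad \alpha=\frac{(1+\chi_0)\,b}{2\sigma D}.
$$

**Remark 2.2.** If $\gamma=1$, then $\delta=\theta$ and $\chi_0=0$. If $B>\beta_1^2/2$, every sequence $(\theta,\gamma)\to(0,1)$ has a subsequence of the required kind.

The inequality $b>pD$ is nearly necessary. By (2.1), $h_t^{\gamma p}c_t^{-p}\ge (h_0\mathcal E_{2,t})^{\gamma p}(Rk_0\mathcal E_{1,t})^{-p}$. At $\gamma=1$, the mean of the right side grows at rate $p(pD-b)$. Hence $b<pD$ forces $V\equiv-\infty$ near $(\theta,\gamma)=(0,1)$.

Without noise, the balanced path of [5, 6] has $c/k=B-(B-\theta)/(1+q)=\delta/(1+q)$.

## 3. HJB Equation: Reduction to One Dimension

Let $\mathcal L$ be the generator of $(k,h)$ with $c=0$. The HJB equation for the cost $U=-pV$ is
$$
\theta U=\mathcal LU+\min_{0<c\le Rk}\big\{h^{\gamma p}c^{-p}+c\,(\rho U_h-U_k)\big\}. \tag{3.1}
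$$
Write $x=\log(k/h)$ and
$$
\bar b=b+\frac q2(\beta_2^2-\beta_1^2),\quad \ell=\frac D{\bar b},\quad r=\frac{\rho R}{\bar b},\quad \chi=\frac{(1-\gamma)\bar b}{\delta},\quad a(x)=1+\frac{e^{-x}}\rho .
$$
Then $\bar b=b+O(\delta)$, $\chi\to\chi_0$ and $\ell\to\ell_0:=D/b<1/p$. We substitute
$$
U=\frac1\delta\Big(\frac\rho{\bar b}\Big)^ph^{-q}f(x),\qquad y=-\frac{\bar b}{p\delta}f'-\chi f,\qquad s=y+\chi f,\qquad \nu=\frac{\rho c}{\bar b h}. \tag{3.2}
$$
Here $y$ and $s$ are the same positive multiple of $hU_h$ and $-kU_k$, respectively.

With $T=q+\partial_x$, we have
$$
(\mathcal L-\theta)(h^{-q}f)=h^{-q}\big(DT^2+(b-q\beta_1^2)T-\delta\big)f .
$$
Therefore (3.1) becomes
$$
\ell y'=-y-\frac fp+H(x,P),\qquad f'=-\frac{p\delta}{\bar b}\,s,\qquad P=y+(a-1)s, \tag{3.3}
$$
where
$$
H(x,P)=\min_{0<\nu\le re^x}\Big\{\frac{\nu^{-p}}p+\nu P\Big\}.
$$
The minimizer is $\nu=\min\{re^x,P^{-1/\sigma}\}$ for $P>0$, and $\nu=re^x$ otherwise. The function $H$ is $C^1$, with $H_P=\nu$ and $-H_x=\nu^{-p}-\nu P\ge0$. For $P\ge0$ we have $H\ge\frac\sigma pP^{p/\sigma}$, with equality when the cap is inactive. From now on, $\nu$ denotes the minimizer.

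The following result is proved in Appendix A.

**Proposition 3.1.** *The value function is finite, and $U=-pV$ has the form (3.2), where $(f,y)$ is a $C^2$ solution of (3.3) on $\mathbb R$ with*
$$
y\ge0,\qquad 0\le f\le C(e^{-qx}+\delta e^{-px}). \tag{3.4}
$$
*The unique optimal control is $c_t=m(X_t)k_t$, where $X=\log(k/h)$ and $m=\bar b(a-1)\nu\in(0,R]$.*

Along the optimal path,
$$
dX_t=\mu(X_t)\,dt+\sqrt{2D}\,dW_t,\qquad \mu=b-\bar b\,a\nu,
$$
for a Brownian motion $W$. Differentiating (3.3), with $P'=ay'-(1+q)(a-1)s$, gives the Euler equation
$$
Dy''+\mu y'=\delta s-\Gamma-(\bar b-b)y',\qquad \Gamma:=(1+q)ms+\bar b(\nu^{-p}-\nu P). \tag{3.5}
$$

## 4. Properties of the Solution

We first control the region in which capital is scarce.

**Lemma 4.1.** *On $\mathbb R$ we have $y+f+|y'|+\nu^{-p}\le Ca^p$. Moreover, there are constants $x_1,\eta_0>0$ and $Y_0$, independent of $\delta$, such that $Y_0^{-1/\sigma}<1-p\ell_0$ and*
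$$
y\ge Y_0a^p,\qquad \mu\ge D(p+\eta_0)\qquad\text{for }x\le-x_1 .
$$

*Proof.* Fix $\vartheta>0$ with $\vartheta<R/b$, $\vartheta\chi_0<1/p$ and $\vartheta<1-p\ell_0$. The choice $\vartheta/a$ is feasible in $H$, so
$$
H\le \frac{a^p}{p\vartheta^p}+\vartheta y+\vartheta\chi f,\qquad\text{and hence}\qquad \ell y'\le\frac{a^p}{p\vartheta^p}-(1-\vartheta)y .
$$
Since $\int_{x-1}^xy\le \bar bf(x-1)/(p\delta)$, (3.4) gives $\liminf_{x\to-\infty}e^{px}y<\infty$. We may therefore integrate the inequality from $-\infty$. Using $a(x-t)\le e^ta(x)$, we find
$$
y\le\frac{a^p}{p\vartheta^p(1-\vartheta-p\ell)}. \tag{4.1}
$$
The other upper bounds follow from (3.4), (3.3) and $\nu^{-p}/p\le H\le Ca^p$.

Now choose $Y_0$ with
$$
\frac p\sigma(1-p\ell_0)<Y_0^{-1/\sigma}<1-p\ell_0,
$$
and put $Y=y/a^p$. We have $P\ge ay$ and $H\ge(re^x)^{-p}/p$. Thus, for $x\le0$,
$$
\ell Y'\ge\Big[\max\Big\{\frac1C,\frac\sigma pY^{p/\sigma}\Big\}-(1-p\ell)Y\Big]-\frac{p\ell Y}{a}-\frac{f}{pa^p}.
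$$
The bracket has a positive lower bound on $0\le Y\le Y_0$. By (3.4), the last two terms are arbitrarily small when $-x$ is large and $\delta$ is small.

Hence there is $x_1$ such that $Y'\ge1/C$ whenever $x\le-x_1$ and $Y\le Y_0$. If such a point existed, $Y$ would become negative to its left. So $Y>Y_0$ for $x\le-x_1$. There $a\nu\le Y_0^{-1/\sigma}$, which gives the bound on $\mu$. ∎

To exhibit the fold, set
$$
u=\frac{f-1}p,\qquad G(y)=y+\frac1p-\frac\sigma py^{p/\sigma},\qquad \Theta=H(x,P)-\frac\sigma py^{p/\sigma}\ge0 .
$$
Then
$$
\ell y'=-G(y)-u+\Theta,\qquad u'=-\delta s/\bar b\le0. \tag{4.2}
$$
We have $G(y)=(y-1)^2/(2\sigma)+O(|y-1|^3)$ near $1$. On bounded subsets of $[0,\infty)$ we have $G(y)\ge(y-1)^2/C$.

**Lemma 4.2.** *For $x\ge0$, $\Theta\le Ce^{-x/C}$. Furthermore, for every $x\in\mathbb R$ and $y_1>0$,*
$$
u(x)\le-G(y_1)\quad\Longrightarrow\quad y(x)<y_1. \tag{4.3}
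$$

*Proof.* If the cap is inactive, $\Theta\le\frac\sigma p(P-y)^{p/\sigma}$ and $P-y\le Ce^{-x}$. If it is active, $H\le\frac\sigma p(re^x)^{-p}$. This proves the first claim.

Suppose that $u(x)\le-G(y_1)$ and $y(x)\ge y_1$. To the right of $x$ we have $\ell y'\ge G(y_1)-G(y)$, so $y\ge y_1$ there by comparison. Then $f'\le-p\delta y_1/\bar b$ on a half-line, which contradicts $f\ge0$. ∎

Introduce the rescaled functions
$$
z(\xi)=\frac{y(\xi/\varepsilon)-1}{2\sigma\ell\varepsilon},\qquad \zeta(\xi)=\frac{u(\xi/\varepsilon)}{2\sigma\ell^2\varepsilon^2}.
$$
For every $\xi_0>0$, uniformly on $[\xi_0,\infty)$,
$$
z'=-\frac{G(y)}{2\sigma\ell^2\varepsilon^2}-\zeta+o(1)\le-\frac{z^2}C-\zeta+o(1),\qquad \zeta'=-(1+o(1))\frac{s}{1+\chi_0}. \tag{4.4}
$$
Also, $|\zeta'|\le C$ on $[0,\infty)$.

**Lemma 4.3.** *We have $-C\delta\le u(0)\le C\varepsilon^2$.*

*Proof.* Since $y(-x_1)>1$, (4.3) gives $u(-x_1)>0$. The lower bound follows from $|u'|\le C\delta$ on $[-x_1,0]$.

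If $\zeta(0)$ were unbounded above, (4.4) would give $z'\le-z^2/C-M$ on $[1/2,1]$ with $M$ arbitrarily large. A function satisfying this inequality reaches $-\infty$ within a distance $4\sqrt{C/M}$, which is impossible. ∎

## 5. Studying the HJB Equation in the Limit

### 5.1. The Scale on Which Capital and Habit Are Comparable

A subscript $0$ on $H,P,\Theta,\nu,m,\mu,\Gamma$ will mean that $(\bar b,\chi,q,f,y)$ is replaced by $(b,\chi_0,0,1,y_0)$, with $y_0$ defined next.

**Proposition 5.1.** *We have $y\to y_0$ in $C^1_{\rm loc}(\mathbb R)$, where $y_0$ is the unique solution of*
$$
\ell_0y_0'=-y_0-\frac1p+H_0\big(x,\,ay_0+(a-1)\chi_0\big) \tag{5.1}
$$
*such that $Y_0a^p\le y_0=O(a^p)$ near $-\infty$. Moreover, $y_0>1$ everywhere and, as $x\to+\infty$,*
$$
y_0-1\sim\frac{2\sigma\ell_0}x,\qquad y_0'\sim-\frac{2\sigma\ell_0}{x^2}. \tag{5.2}
$$

*Proof.* By Lemmas 4.1 and 4.3, $f\to1$ locally uniformly. Every subsequence of $y$ therefore has a further subsequence converging in $C^1_{\rm loc}$ to a solution as stated.

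In the region $y_0\ge Y_0a^p$, the derivative of the right side of (5.1) with respect to $y_0$ is
$$
a\nu_0-1\le Y_0^{-1/\sigma}-1<-p\ell_0 .
$$
The difference of two distinct solutions would thus grow faster than $e^{-px}$ as $x\to-\infty$. This proves uniqueness, and convergence of the whole sequence.

Write (5.1) as $\ell_0y_0'=-G(y_0)+\Theta_0$. At a point where $y_0=1$ we have $\Theta_0>0$. Since $y_0>1$ near $-\infty$, it follows that $y_0>1$ everywhere.

On $x\ge0$, the function $y_0$ is bounded and $\Theta_0$ is integrable. Hence $y_0$ converges and $G(y_0)$ is integrable, so $y_0\to1$. The inequality $y_0'\ge-C(y_0-1)^2$ gives $y_0-1\ge1/(Cx)$ for large $x$. Thus $\Theta_0=o((y_0-1)^2)$ and $(1/(y_0-1))'\to1/(2\sigma\ell_0)$, which proves (5.2). ∎

The next lemma joins the two scales.

**Lemma 5.2.** *For each $\eta\in(0,1/2)$ there are $x_\eta,\xi_\eta>0$ such that, for small $\delta$,*
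$$
y>1,\qquad \Big|\frac{2\sigma\ell}{x(y-1)}-1\Big|\le\eta\qquad\text{on }[x_\eta,\xi_\eta/\varepsilon].
$$

*Proof.* Put $N=2\sigma\ell/(y-1)$. On $[0,1/\varepsilon]$ we have $|u|\le C\varepsilon^2$. As long as $1\le x\le1/\varepsilon$ and $|N/x-1|\le1/2$, (4.2) gives
$$
N'=\frac{2\sigma\,(G(y)+u-\Theta)}{(y-1)^2}=1+O\big(x^{-1}+\varepsilon^2x^2+x^2e^{-x/C}\big).
$$
Choose $x_\eta$ large and $\xi_\eta$ small, so that this error is at most $\eta/2$ on the interval. By Proposition 5.1, we may also require $|N/x-1|\le\eta/2$ at $x_\eta$. Integration and continuity extend this bound to the whole interval. ∎

When $x$ is large and $y\ge1/2$, the cap is inactive and
$$
\mu=\frac{\bar b}\sigma(y-1)+O\big((y-1)^2+e^{-x}+\delta\big). \tag{5.3}
$$
By Lemma 5.2, we can therefore fix $x_2$ and $\xi_2\in(0,1)$ such that
$$
1+\frac1{Cx}\le y\le1+\frac Cx,\qquad \frac3{2x}\le\frac{\mu}{D}\le\frac3x\qquad\text{on }I:=[x_2,\xi_2/\varepsilon]. \tag{5.4}
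$$

### 5.2. The Scale $\delta^{-1/3}$

Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function, and put
$$
\phi(\xi)=\frac{\mathrm{Ai}(\xi-\omega)}{\mathrm{Ai}'(-\omega)} .
$$

**Theorem 5.3.** *Under Assumption 2.1, $z\to\phi'/\phi$ and $\zeta\to\omega-\xi$ locally uniformly on $(0,\infty)$. For each fixed $(k,h)$,*
$$
V(k,h)=-\frac1{p\delta}\Big(\frac\rho b\Big)^p\Big(1+2p\sigma\omega\frac{D^2}{b^2}\,\varepsilon^2+o(\varepsilon^2)\Big).
$$

*Proof.* By Lemma 4.3 and (5.4), we may pass to a subsequence along which $\zeta(0)\to\omega_*\ge0$ and $z(\xi_2)$ converges.

On compact subsets of $(0,\infty)$ where $z$ stays bounded, (4.4) reads
$$
z'=-z^2-\zeta+o(1),\qquad \zeta'=-1+o(1).
$$
The function $z$ is locally bounded on $(0,\xi_2]$, and $|\zeta'|\le C$. By continuous dependence, $(z,\zeta)\to(z_*,\omega_*-\xi)$ locally uniformly on $(0,\xi_*)$. Here $z_*$ solves $z_*'=-z_*^2+\xi-\omega_*$, and $\xi_*$ is the right end of its maximal interval.

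Lemma 5.2 gives $\xi z_*(\xi)\to1$ as $\xi\downarrow0$. Hence $z_*=\phi_*'/\phi_*$, where
$$
\phi_*''=(\xi-\omega_*)\phi_*,\qquad \phi_*(0)=0,\qquad \phi_*>0\ \text{ on }(0,\xi_*).
$$

Suppose that $\xi_*<\infty$. Then $z_*\to-\infty$ at $\xi_*$, so $z$ takes arbitrarily large negative values before $\xi_*$. But $z'\le-z^2/C+C$ on $[\xi_2,\xi_*+1]$, so $z$ would reach $-\infty$ in this interval. Therefore $\xi_*=\infty$.

For $\xi>\omega_*$, (4.3) with $y_1=1$ gives $z_*\le0$. Thus $\phi_*$ is bounded and is a multiple of $\mathrm{Ai}(\xi-\omega_*)$. Since it vanishes at $0$ and is positive afterwards, $\omega_*=\omega$. This identifies every subsequential limit.

Finally, for fixed $x$,
$$
u(x)=u(0)+O(\delta)=2\sigma\ell_0^2\omega\varepsilon^2+o(\varepsilon^2),\qquad (\rho/\bar b)^ph^{-q}=(\rho/b)^p(1+O(\delta)).
$$
Substitution in (3.2) completes the proof. ∎

## 6. Limit Theorems for the Optimal Paths

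### 6.1. Typical Times

The Ferrari–Spohn diffusion $\Xi$ is the stationary solution of
$$
d\Xi_t=\frac{\phi'}{\phi}(\Xi_t)\,dt+dW_t .
$$
It stays in $(0,\infty)$ and has invariant density $\phi^2$ [9, (1.1)–(1.3)].

**Theorem 6.1.** *Under Assumption 2.1, $X$ is positive recurrent, with an invariant density $\pi$. If $X_0$ has density $\pi$ and is independent of the noise, then*
$$
\big(\varepsilon X_{t/(2D\varepsilon^2)}\big)_{t\ge0}\Rightarrow\Xi\qquad\text{in }C([0,\infty)).
$$
*Under $\pi$, we also have $c/h\to b/\rho$ in probability and $\varepsilon\log(k/c)\Rightarrow\Xi_0$.*

*Proof.* Let $n(x)=\exp(D^{-1}\int_0^x\mu)$. By Theorem 5.3 and (5.3),
$$
\frac{\mu(\xi/\varepsilon)}{2D\varepsilon}\to\frac{\phi'(\xi)}{\phi(\xi)}\qquad\text{locally uniformly on }(0,\infty). \tag{6.1}
$$

For $x\ge(\omega+1)/\varepsilon$, monotonicity of $u$ gives $u\le-\sigma\ell^2\varepsilon^2$. By (4.3), $y\le1-\varepsilon/C$ there. Consequently $P\le1-\varepsilon/C$, $\nu\ge1+\varepsilon/C$ and
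$$
\mu\le-\varepsilon/C\qquad\text{for }x\ge(\omega+1)/\varepsilon. \tag{6.2}
$$
Together with Lemma 4.1, (5.4) and (6.1), this yields
$$
n\le Ce^{(p+\eta_0)x}\ \ (x\le0),\qquad n\le C(1+x)^3\ \ (x\ge0),\qquad n\ge x^{3/2}/C\ \ (x\in I). \tag{6.3}
$$
Thus $n$ is integrable, and $\int1/n$ diverges at both ends. The diffusion is positive recurrent, with $\pi=n/\int n$.

By (6.1), $n(\xi/\varepsilon)/n(\xi_2/\varepsilon)$ converges to $\phi(\xi)^2/\phi(\xi_2)^2$ on $(0,\infty)$. It is uniformly bounded on $[0,\xi_2]$, because $n$ increases on $I$. It has a uniform exponential tail by (6.2), and its integral over $\xi<0$ tends to zero by (6.3). Therefore
$$
\varepsilon^{-1}\pi(\xi/\varepsilon)\to\phi(\xi)^2\,\mathbf 1_{\xi>0}\qquad\text{in }L^1(\mathbb R)\text{ and locally uniformly on }(0,\infty). \tag{6.4}
$$

The rescaled process has unit diffusion coefficient and the drift in (6.1). Couple it to $\Xi$ using the same Brownian motion and converging initial values. Gronwall's inequality gives uniform convergence on bounded time intervals, up to the exit of $\Xi$ from any compact subset of $(0,\infty)$. This proves the first limit.

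The other two follow from $c/h=\bar b\nu/\rho$ and $\nu\to1$ in $\pi$-probability. ∎

### 6.2. Cumulative Consumption

At typical times, $c/k$ is far below its deterministic value. Its mean is determined instead by the rare visits of $X$ to bounded sets. The Euler equation measures how often these occur.

Let $n_0(x)=\exp(D^{-1}\int_0^x\mu_0)$, and let $\pi_0$ be the multiple of $n_0$ for which
$$
\int\Gamma_0\pi_0=1+\chi_0 .
$$
The proof below shows that this integral is finite.

**Lemma 6.2.** *We have $\pi/\delta\to\pi_0$ locally uniformly, and $m\pi/\delta\to m_0\pi_0$ in $L^1(\mathbb R)$. Moreover,*
$$
-D\pi_0(x)y_0'(x)=\int_{-\infty}^x\Gamma_0\pi_0,\qquad D\pi_0(x)\sim\alpha x^2\quad(x\to+\infty), \tag{6.5}
$$
*and $\kappa:=\int m_0\pi_0$ belongs to $(0,1)$.*

*Proof.* We first show that $mn\to m_0n_0$ and $\Gamma n\to\Gamma_0n_0$ in $L^1$. Local uniform convergence follows from Proposition 5.1.

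On $x\le0$, we have $m\le R$ and $\Gamma\le Ca^p$, so (6.3) provides domination. On $x\ge0$, we have $\Gamma\le C(m+e^{-px})$, so it suffices to treat $m$.

On $[0,\xi_2/\varepsilon]$, the function $y$ is bounded away from zero. Hence $m\le Ce^{-x}$, and (6.3) again provides domination. On the remaining half-line, use $\bar ba\nu=b-\mu$ and $\mu n=Dn'$. They give
$$
\int_{\xi_2/\varepsilon}^\infty mn\le Ce^{-\xi_2/\varepsilon}\Big(b\int_{\mathbb R} n+Dn(\xi_2/\varepsilon)\Big)\le Ce^{-\xi_2/\varepsilon}\varepsilon^{-4}\to0 .
$$
This proves both $L^1$ limits.

Multiply (3.5) by $\pi$. Its left side becomes $D(\pi y')'$. By Lemma 4.1, (6.2) and (6.3), $\pi y'$ vanishes at both ends. Hence
$$
\pi(0)\int\Gamma n=\delta\int s\pi-(\bar b-b)\int y'\pi .
$$
By Theorem 5.3, (4.2) and (6.4), $s\to1+\chi_0$ and $y'\to0$ in $\pi$-probability. Both functions are uniformly bounded on $x\ge0$. Their integrals against $\pi$ over $x<0$ are $O(\pi(0))$, and $\pi(0)\to0$ by (6.3). Since $\bar b-b=O(\delta)$, we obtain
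$$
\frac{\pi(0)}\delta\to\frac{1+\chi_0}{\int\Gamma_0n_0}.
$$
This proves the convergence statements.

Differentiating (5.1) gives $D(\pi_0y_0')'=-\Gamma_0\pi_0$, and $\pi_0y_0'$ vanishes at $-\infty$. The identity in (6.5) follows, and (5.2) gives the asymptotics. Finally,
$$
\Gamma_0\ge m_0(y_0+\chi_0)>(1+\chi_0)m_0, \tag{6.6}
$$
so $\kappa<1$. ∎

We can now describe the process $A$ in (2.1).

**Theorem 6.3.** *Let Assumption 2.1 hold. For each $\lambda>0$, there is a unique bounded function $g_\lambda$ satisfying*
$$
D\pi_0(x)g_\lambda'(x)=\lambda\int_{-\infty}^xm_0g_\lambda\pi_0,\qquad g_\lambda(+\infty)=1. \tag{6.7}
$$
*Put $\Psi(\lambda)=\lambda\int m_0g_\lambda\pi_0$.*

*(a) There is a subordinator $S$ with $\mathbb Ee^{-\lambda S_t}=e^{-t\Psi(\lambda)}$. In the stationary economy,*
$$
(A_{t/\delta})_{t\ge0}\Rightarrow(S_t)_{t\ge0}
$$
*in finite-dimensional distributions. From a fixed state $X_0=x$, we have $\mathbb E_xe^{-\lambda A_{t/\delta}}\to g_\lambda(x)e^{-t\Psi(\lambda)}$ for every $t>0$.*

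*(b) As $\lambda\to\infty$, $\Psi(\lambda)\sim\alpha\log\lambda$. In particular, $S$ has zero drift and infinite Lévy measure.*

*(c) We have $\mathbb ES_t=\kappa t$, with $0<\kappa<1$. From every initial state, $t^{-1}\log k_t$ converges almost surely as $t\to\infty$ to a constant, which equals*
$$
B-\frac{\beta_1^2}2-\kappa\delta+o(\delta).
$$

*Proof.* **Step I: the resolvent.** Fix $\lambda,\tau>0$ and define
$$
w(x)=\mathbb E_x\int_0^\infty\tau\delta\,e^{-\tau\delta t-\lambda A_t}\,dt\in(0,1].
$$
By the Feynman–Kac formula,
$$
D(\pi w')'=\big(\lambda mw-\tau\delta(1-w)\big)\pi .
$$
The right side is integrable, so $\pi w'$ has limits at both ends. These limits are zero, because $w$ is bounded and $\pi\to0$. Therefore
$$
\lambda\int mw\pi=\tau\delta\int(1-w)\pi,\qquad |\pi w'|\le C\delta. \tag{6.8}
$$

By Lemma 6.2, a subsequence of $w$ converges in $C^1_{\rm loc}$ to a function $w_0\ge0$ satisfying the integral equation in (6.7). In particular, $w_0$ is nondecreasing and has a limit $w_\infty$ at $+\infty$.

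On $I$, Lemma 6.2 and (6.3) give $\pi\ge\delta x^{3/2}/C$. For fixed $M>1$, (6.4) gives $\pi\ge\varepsilon/C_M$ on $[\xi_2/\varepsilon,M/\varepsilon]$. Hence, for fixed $L\ge x_2$,
$$
\int_L^{M/\varepsilon}|w'|\le CL^{-1/2}+C_M\delta\varepsilon^{-2}.
$$
The last term tends to zero. Letting $L\to\infty$ afterwards shows that $w(\xi/\varepsilon)\to w_\infty$ locally uniformly in $\xi>0$. Divide the identity in (6.8) by $\delta$ and pass to the limit:
$$
\lambda\int m_0w_0\pi_0=\tau(1-w_\infty). \tag{6.9}
$$

If $w_\infty=0$, then $w_0\equiv0$, contradicting (6.9). Thus $g_\lambda=w_0/w_\infty$ solves (6.7). It is nondecreasing, with values in $[0,1]$.

For two bounded solutions $g,\tilde g$, the Wronskian $\pi_0(g'\tilde g-g\tilde g')$ is constant and vanishes at $-\infty$. This proves uniqueness. Equation (6.9) now gives
$$
w_\infty=\frac{\tau}{\tau+\Psi(\lambda)},
$$
so the limits hold along the whole sequence.

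**Step II: convergence in law.** The function $t\mapsto\mathbb E_xe^{-\lambda A_{t/\delta}}$ is monotone, and its Laplace transform at $\tau$ is $w(x)/\tau$. The continuity theorem for Laplace transforms gives the assertion for a fixed state. Applied to sequences of initial states, it also gives
$$
\mathbb E_{\xi/\varepsilon}e^{-\lambda A_{t/\delta}}\to e^{-t\Psi(\lambda)}
$$
locally uniformly in $\xi>0$, for each $t>0$. By (6.4),
$$
\int\big|\mathbb E_xe^{-\lambda A_{t/\delta}}-e^{-t\Psi(\lambda)}\big|\,\pi(x)\,dx\to0. \tag{6.10}
$$

Take $0=t_0<\dots<t_j$ and $\lambda_1,\dots,\lambda_j>0$. Apply the Markov property, stationarity and (6.10) successively, starting from the last increment. We get
$$
\mathbb E_\pi\prod_{i=1}^je^{-\lambda_i(A_{t_i/\delta}-A_{t_{i-1}/\delta})}\to\prod_{i=1}^je^{-(t_i-t_{i-1})\Psi(\lambda_i)} .
$$
Since $\Psi(\lambda)\le\kappa\lambda$, no mass is lost in the limit. The limiting increments are nonnegative, stationary and independent, which proves (a).

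**Step III: absence of drift.** By (6.5) and $m_0\sim(b/\rho)e^{-x}$, as $x\to\infty$,
$$
\int_x^\infty\frac1{D\pi_0}\sim\frac1{\alpha x},\qquad \int_x^\infty m_0\pi_0\asymp x^2e^{-x}.
$$
Moreover,
$$
D\pi_0(x)g_\lambda'(x)=\Psi(\lambda)-\lambda\int_x^\infty m_0g_\lambda\pi_0 .
$$

Let $\lambda\to\infty$ and put $L_1=\log\lambda+3\log\log\lambda$. The last term tends to zero uniformly on $x\ge L_1$. Since $\int_{L_1}^\infty g_\lambda'\le1$, we obtain $\Psi(\lambda)\le(1+o(1))\alpha\log\lambda$.

Next put $L_2=\log\lambda$. Monotonicity of $g_\lambda$ gives $\Psi(\lambda)\ge g_\lambda(L_2)L_2^2/C$. With the preceding bound, this implies $g_\lambda(L_2)\to0$. Finally,
$$
1-g_\lambda(L_2)\le(1+o(1))\frac{\Psi(\lambda)}{\alpha L_2},
$$
which gives the matching lower bound.

The drift of $S$ is $\lim_{\lambda\to\infty}\Psi(\lambda)/\lambda=0$. Its Lévy measure then has total mass $\Psi(\infty)=\infty$. This proves (b).

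**Step IV: the mean.** Comparing (6.7) with (6.5), and using (6.6), gives $g_\lambda'\le-\lambda y_0'/(1+\chi_0)$. Therefore
$$
0\le1-g_\lambda\le\frac{\lambda(y_0-1)}{1+\chi_0}. \tag{6.11}
$$
By dominated convergence, $\Psi(\lambda)/\lambda\to\kappa$ as $\lambda\downarrow0$. Hence $\mathbb ES_t=\kappa t$.

By (2.1) and the ergodic theorem, $t^{-1}\log k_t\to B-\beta_1^2/2-\int m\pi$ almost surely. Lemma 6.2 completes the proof. ∎

### 6.3. Small Volatilities

The last result identifies the jumps when the noise is weak. The volatilities are sent to zero *after* the limit $\delta\to0$.

**Theorem 6.4.** *Let $S$, $\Psi$ and $\kappa$ be as in Theorem 6.3. Keep $B,\rho,R,\sigma,\chi_0$ fixed and let $\beta_1,\beta_2\to0$, so that $\alpha\to\infty$. Then*
$$
\frac{\Psi(\alpha\lambda)}\alpha\to\log(1+\lambda),\qquad\lambda>0.
$$
*Thus $(\alpha S_{t/\alpha})_{t\ge0}$ converges in finite-dimensional distributions to the standard gamma process. Moreover, $\kappa\to1$ and $S_t\to t$ in probability.*

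*Proof.* In this proof, limits refer to $\ell_0\to0$, and constants do not depend on $\ell_0$. Define $L$ by $(1+\chi_0)e^{-L}/\rho=2\sigma\ell_0^2$, and put
$$
\hat z(\xi)=\frac{y_0(L+\xi)-1}{2\sigma\ell_0}>0,\qquad \Pi(\xi)=\frac{D\pi_0(L+\xi)}\alpha .
$$
The functions $y_0,P_0,\nu_0$ below are evaluated at $L+\xi$.

**Step I: the drift.** By (4.1), $1<y_0\le C$ on $x\ge0$. The cap is therefore inactive beyond a fixed $x_3>0$. For $\xi\ge x_3-L$, equation (5.1) and the mean value theorem give
$$
\hat z'=-\frac{G(y_0)}{2\sigma\ell_0^2}+e^{-\xi}\,\frac{y_0+\chi_0}{1+\chi_0}\,\tilde y^{-1/\sigma}\le-\frac{\hat z^2}C+Ce^{-\xi},\qquad \tilde y\in[y_0,P_0].
$$
This Riccati inequality bounds $\hat z$ on each compact set, regardless of its value at $x_3-L$. Comparison also gives $\hat z\le C/(1+\xi)$ for $\xi\ge0$.

Every subsequential limit in $C^1_{\rm loc}$ is a nonnegative solution of $\hat z'=-\hat z^2+e^{-\xi}$ on $\mathbb R$. It is therefore the logarithmic derivative of a positive nondecreasing solution of $\varphi''=e^{-\xi}\varphi$. Up to a constant factor, the only such solution is
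$$
\varphi(\xi)=2K_0(2e^{-\xi/2}),
$$
where $K_0$ is the modified Bessel function. As $\xi\to\infty$, we have $\varphi=\xi+\mathrm{const}+o(1)$ and $\varphi'=1+O(\xi e^{-\xi})$.

**Step II: the density.** We have $\Pi'/\Pi=(1-a\nu_0)/\ell_0$. This converges locally uniformly to $2\varphi'/\varphi$. On $\xi\ge0$, it is at most $2\hat z+Ce^{-\xi}$. Hence $\Pi(\xi)\le C\,\Pi(0)(1+\xi)^C$ there.

Also $(m_0\pi_0)(L+\xi)=e^{-\xi}\nu_0\Pi$, where $\nu_0\le1$ and $\nu_0\to1$. The normalization of $\pi_0$ and (6.5) become
$$
1=-\Pi(0)\hat z'(0)+\int_0^\infty e^{-\xi}\nu_0\,\frac{y_0+\chi_0}{1+\chi_0}\,\Pi\,d\xi .
$$
The function $-\varphi^2(\varphi'/\varphi)'=\varphi'^2-e^{-\xi}\varphi^2$ has derivative $e^{-\xi}\varphi^2$ and tends to $1$ at $+\infty$. Divide the last display by $\Pi(0)$ and apply dominated convergence. This gives $\Pi(0)\to\varphi(0)^2$, so $\Pi\to\varphi^2$ locally uniformly.

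**Step III: the exponent.** Put $g(\xi)=g_{\alpha\lambda}(L+\xi)$. By (6.7) and (6.11),
$$
(\Pi g')'=\lambda e^{-\xi}\nu_0\Pi g,\qquad 0\le g\le1,\qquad 1-g\le\lambda\hat z .
$$
Let $g_*$ be a subsequential limit in $C^1_{\rm loc}$. The function $\tilde\varphi=g_*\varphi$ solves $\tilde\varphi''=(1+\lambda)e^{-\xi}\tilde\varphi$. It is bounded at $-\infty$, and $\tilde\varphi/\varphi\to1$ at $+\infty$. Hence $\tilde\varphi(\xi)=\varphi(\xi-\log(1+\lambda))$.

Dominated convergence now yields
$$
\frac{\Psi(\alpha\lambda)}\alpha=\Pi(0)g'(0)+\lambda\int_0^\infty e^{-\xi}\nu_0\Pi g\,d\xi\ \longrightarrow\ \lim_{\xi\to\infty}\big(\varphi\tilde\varphi'-\varphi'\tilde\varphi\big)=\log(1+\lambda).
$$

Finally, $\Psi(\lambda)/\lambda$ is nonincreasing. For fixed $\lambda,\lambda'>0$ and large $\alpha$,
$$
1>\kappa\ge\frac{\Psi(\lambda)}\lambda\ge\frac{\Psi(\alpha\lambda')}{\alpha\lambda'}\to\frac{\log(1+\lambda')}{\lambda'} .
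$$
Letting $\lambda'\downarrow0$ gives $\kappa\to1$ and $\Psi(\lambda)\to\lambda$. ∎

## Appendix A. Proof of Proposition 3.1

**Step I: a supersolution.** Fix $\vartheta\in(0,R]$ such that $\vartheta<b-pD$ and $q\vartheta\le\delta/2$ along the sequence. This is possible because $q=O(\delta)$. Let $\mathcal L^\vartheta$ be the generator for $c=\vartheta k$. With $v=h/k$,
$$
k^q(\theta-\mathcal L^\vartheta)\big[k^{-q}F(v)\big]=(\delta-q\vartheta)F+\big[(b-\vartheta-D-q\beta_1^2)v-\rho\vartheta\big]F'-Dv^2F'' .
$$
For $F=1$, this is at least $\delta/2$. For $F=(1+v)^{\gamma p}$, its ratio to $F$ is bounded and tends to $p(b-\vartheta-pD)>0$ as $v\to\infty$ and $\delta\to0$. It is therefore at least $F/C-C$.

For suitable constants $C_1,C_2$, the function
$$
\bar U=k^{-q}\big(C_1/\delta+C_2(1+v)^{\gamma p}\big)
$$
thus satisfies $(\theta-\mathcal L^\vartheta)\bar U\ge h^{\gamma p}(\vartheta k)^{-p}$. It is a supersolution of (3.1). Its profile $\bar f$ in (3.2) satisfies the upper bound in (3.4). The zero function is a subsolution.

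**Step II: a solution.** System (3.3) is a second-order equation for $f$. Its right side is continuous, and grows at most linearly in $f'$ when $(x,f)$ is bounded. For such an equation, Nagumo's theorem states that the Dirichlet problem has a solution between ordered lower and upper solutions, provided that the boundary data lie between them [8, Chapter II].

We obtain solutions $0\le f_j\le\bar f$ on $[-j,j]$ with $f_j(\pm j)=0$. The mean value theorem and Gronwall's inequality bound their derivatives locally. A subsequence therefore converges in $C^2_{\rm loc}$ to a solution $f$ on $\mathbb R$. Let $U_j$ and $U_\infty$ be the corresponding functions in (3.2).

**Step III: verification.** Take an admissible control with finite cost
$$
\mathcal C(c)=\mathbb E\int_0^\infty e^{-\theta t}h_t^{\gamma p}c_t^{-p}\,dt .
$$
Let $T_j$ be the exit time of $X$ from $(-j,j)$. Let $\Delta_j\ge0$ be the excess, over its minimum, of the expression minimized in (3.1) for $U_j$, evaluated at $c_t$. Itô's formula gives
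$$
U_j(k_0,h_0)+\mathbb E\int_0^{T\wedge T_j}e^{-\theta t}\Delta_j\,dt\le\mathcal C(c)+\mathbb E\big[e^{-\theta T}U_j(k_T,h_T);\,T<T_j\big].
$$
The stochastic integrals are martingales. Indeed, their integrands are bounded by a multiple of $k_t^{-q}$, and $k_t\ge k_0\mathcal E_{1,t}e^{-Rt}$.

On $|x|\le j$, the constraint $c\le Rk$ bounds $U_j$ by a constant multiple of $h^{\gamma p}c^{-p}$. The last term above is therefore integrable in $T$, and vanishes along a sequence $T\to\infty$. Letting then $j\to\infty$, Fatou's lemma gives
$$
U_\infty(k_0,h_0)+\mathbb E\int_0^\infty e^{-\theta t}\Delta_\infty\,dt\le\mathcal C(c), \tag{A.1}
$$
where $\Delta_\infty$ is the corresponding excess for $U_\infty$.

The feedback $m$ associated with $U_\infty$ is locally Lipschitz, with values in $(0,R]$. By (2.1), the closed-loop equations cannot explode or reach the boundary. They thus have a pathwise unique global solution, which defines an admissible control $c^*$. Itô's formula, localization and $U_\infty\ge0$ give $\mathcal C(c^*)\le U_\infty(k_0,h_0)$.

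Together with (A.1), this proves that $U_\infty=-pV$ and that $c^*$ is optimal. Any optimal control has $\Delta_\infty=0$ almost everywhere. It therefore follows the same feedback and equals $c^*$.

Finally, $y\ge0$ because $V$ is nonincreasing in $h$, and $y\in C^2$ because $H\in C^1$. ∎
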